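# A short convergence proof for stochastic absolute value equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Du, Sun, Niu and Zhang on the quasi-Monte Carlo approximation of stochastic absolute value equations. The squared residuals span a finite-dimensional space, so the relative error of the discrete objective tends to zero uniformly on all of $\mathbb R^n$. Convergence of minimizers then follows from one chain of inequalities. The existence and convergence assertions of the theorem are proved in their original generality. Its boundedness assertion is false as printed. We prove it whenever the exact problem has a bounded solution set, and we determine the matrices for which it holds for every right-hand side.

## 1. Introduction

Let $A(\omega)\in\mathbb R^{n\times n}$ and $b(\omega)\in\mathbb R^n$ depend on a random parameter $\omega\in\Omega$ with density $\rho$. The stochastic absolute value equations (SAVE), introduced by Du, Sun, Niu and Zhang [1], are
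$$A(\omega)x-|x|=b(\omega), \tag{1.1}$$
where $|x|=(|x_1|,\dots,|x_n|)^T$. Constant data give the absolute value equations of [2]. A single $x$ need not satisfy (1.1) for all $\omega$, so one minimizes the expected squared residual $F$. This is the expected residual minimization (ERM) formulation. In computations, $F$ is replaced by quasi-Monte Carlo averages $F_k$. We write $\vartheta$ and $\vartheta_k$ for the sets of global minimizers of $F$ and $F_k$.

The ERM method and its quasi-Monte Carlo analysis are due to Chen and Fukushima [3], who treated stochastic linear complementarity problems. Fang, Chen and Fukushima [4] characterized nonempty bounded solution sets for those problems, and Peng and Tang [5] recently studied horizontal problems. For SAVE, the main theorem of [1], Theorem 3.1, assumes that $\rho$ is positive at some point. It asserts that $\vartheta_k$ is nonempty and bounded for large $k$, and that all accumulation points of sequences $x^k\in\vartheta_k$ lie in $\vartheta$. The proof in [1] treats only the last assertion. It combines a level set lemma, pointwise convergence, and Lipschitz estimates for the sampled residuals.

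We replace that argument by the inequality
$$|F_k(x)-F(x)|\le\varepsilon_kF(x)\quad\text{for all }x\in\mathbb R^n,\qquad \varepsilon_k\to0,$$
which takes a few lines of linear algebra. The boundedness assertion needs a further hypothesis, as Example 3.1 shows. We assume for it only that $\vartheta$ is bounded. This is strictly weaker than the boundedness of all level sets of $F$, which the proof in [1] invokes.

The tools are borrowed from least squares. Relative estimates of this type are used by Cohen, Davenport and Leviatan [6]. Eigel, Schneider and Trunschke [7, Remark 2.18] apply them to residual minimization through the chain of inequalities that we use in Theorem 2.1. The descent in Lemma 2.1 is modelled on the nonnegative least squares method of Lawson and Hanson [8, Chapter 23]. The existence part of that lemma also follows, orthant by orthant, from the Frank–Wolfe theorem [9]. Our contribution is to apply these ideas to (1.1). None of the cited results is assumed in the proofs.

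Section 2 contains the whole proof. Section 3 examines the hypothesis needed for boundedness, and Section 4 concludes.

## 2. Expected residual minimization formulation

As in [1, Theorem 3.1], let $\Omega=[0,1]^m$. Let $\Omega_k\subset\Omega$ be the $k$th set of sample points, with $N_k$ elements. With the Euclidean norm on $\mathbb R^n$, put
$$g_x(\omega)=\|A(\omega)x-|x|-b(\omega)\|^2\rho(\omega),$$
$$F(x)=\int_\Omega g_x(\omega)\,d\omega,\qquad F_k(x)=\frac1{N_k}\sum_{\omega\in\Omega_k}g_x(\omega).$$
The following conditions are in force throughout.

**Assumption 2.1.**

(a) The density $\rho$ is continuous, and $(\|A\|+1)^2\rho$ and $\|b\|^2\rho$ are integrable.

(b) Each $g_x$ is continuous on $\Omega$. This holds, for example, if $A$ and $b$ are continuous.

(c) For each continuous $g:\Omega\to\mathbb R$, the quadrature error
$$e_k(g)=\frac1{N_k}\sum_{\omega\in\Omega_k}g(\omega)-\int_\Omega g(\omega)\,d\omega$$
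tends to zero.

This is the setting of [1]. Part (a) is Assumption 3.1 there. Parts (b) and (c) are used in the proof of Lemma 3.2 there, and (c) is the uniform distribution of quasi-Monte Carlo points [10]. Some regularity such as (b) is unavoidable, since changing the data at the sample points changes $F_k$ but not $F$. The hypothesis that $\rho$ is positive somewhere holds for every density, so we omit it.

By (a), $F$ is a polynomial in $(x,|x|)$ and hence continuous. Write
$$F^*=\inf_{x\in\mathbb R^n}F(x),\qquad \Xi(\gamma)=\{x: F(x)\le\gamma\}.$$

**Lemma 2.1.** *The function $F$ and every $F_k$ attain their minima. If $\vartheta$ is bounded, then $\Xi(\gamma)$ is bounded for some $\gamma>F^*$.*

**Proof.** For $s\in\{-1,0,1\}^n$, define $q_s(x)$ by replacing $|x|$ with $\operatorname{diag}(s)x$ in the definition of $F(x)$. This is a nonnegative polynomial of degree at most two. Hence it is convex and, by completing squares, has a minimizer $y_s$ on the subspace $\{x: x_j=0\text{ whenever }s_j=0\}$. Let $Y$ be the finite set of these points $y_s$.

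Given $x$, put $s=\operatorname{sign}(x)$. Move straight from $x$ towards $y_s$, and stop on reaching $y_s$ or as soon as a nonzero coordinate becomes zero. On the segment traversed we have $F=q_s$, which is nonincreasing by convexity. If $y_s$ has not been reached, repeat from the new point, which has fewer nonzero coordinates. Thus every $x$ is joined to $Y$ by a path along which $F$ does not increase. The best point of $Y$ is therefore a global minimizer. The same argument applies to $F_k$.

If $\vartheta$ is bounded, choose an open ball containing $\vartheta\cup Y$. The minimum $\beta$ of $F$ on the boundary sphere exceeds $F^*$. For $x$ outside the ball, the path from $x$ to $Y$ meets the sphere, so $F(x)\ge\beta$. Hence $\Xi(\gamma)$ lies in the ball for $F^*<\gamma<\beta$. $\square$

**Lemma 2.2.** *There are numbers $\varepsilon_k\ge0$ with $\varepsilon_k\to0$ such that*
$$|F_k(x)-F(x)|\le\varepsilon_kF(x)\qquad\text{for all }x\in\mathbb R^n\text{ and all }k. \tag{2.1}$$

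**Proof.** Put $B(\omega)=[A(\omega),\,-I,\,-b(\omega)]$ and $z=(x^T,|x|^T,1)^T$. Then $g_x=z^T(\rho B^TB)z$ is a linear combination of the finitely many entries of $\rho B^TB$. Hence $V=\operatorname{span}\{g_x:x\in\mathbb R^n\}$ is finite-dimensional. Its elements are continuous, so $\|g\|_1=\int_\Omega|g|\,d\omega$ is a norm on $V$.

The linear functionals $e_k$ tend to zero on a basis of $V$. Therefore their operator norms $\varepsilon_k$ on $(V,\|\cdot\|_1)$ tend to zero. Since $g_x\ge0$,
$$|F_k(x)-F(x)|=|e_k(g_x)|\le\varepsilon_k\|g_x\|_1=\varepsilon_kF(x).\qquad\square$$

We can now prove [1, Theorem 3.1], with its boundedness assertion corrected.

**Theorem 2.1.**

(i) *The set $\vartheta$ and all the sets $\vartheta_k$ are nonempty.*

(ii) *If $x^k\in\vartheta_k$, then all accumulation points of $\{x^k\}$ belong to $\vartheta$.*

(iii) *If $\vartheta$ is bounded, then one bounded set contains $\vartheta_k$ for all large $k$.*

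**Proof.** Part (i) is in Lemma 2.1. Let $k$ be so large that $\varepsilon_k<1$. For $x^k\in\vartheta_k$ and any $x\in\mathbb R^n$, inequality (2.1) gives
$$(1-\varepsilon_k)F(x^k)\le F_k(x^k)\le F_k(x)\le(1+\varepsilon_k)F(x).$$
Taking the infimum over $x$, we obtain
$$F(x^k)\le\frac{1+\varepsilon_k}{1-\varepsilon_k}\,F^*. \tag{2.2}$$
The right side tends to $F^*$, so (ii) follows from the continuity of $F$. For the $\gamma$ of Lemma 2.1, inequality (2.2) gives $\vartheta_k\subseteq\Xi(\gamma)$ for all large $k$, which proves (iii). $\square$

**Remark.** Part (ii), the part for which [1] gives an argument, uses only Lemma 2.2 and the two displays above. It needs no Lipschitz constants, no bounded level sets and no bound on the points $x^k$.

## 3. Boundedness of the solution sets

This section is not needed for Theorem 2.1. It shows that the hypothesis of (iii) cannot be dropped, and how to check it from the data.

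**Example 3.1.** Take $\rho\equiv1$, $b\equiv0$ and $A\equiv\operatorname{diag}(1,2)$. For any sample points,
$$F_k(x)=F(x)=(x_1-|x_1|)^2+(2x_2-|x_2|)^2.$$
Thus $\vartheta_k=\vartheta=\{(t,0)^T:t\ge0\}$ for every $k$, and the boundedness assertion of [1, Theorem 3.1] fails. Moreover, $A(\omega)\ne\operatorname{diag}(\operatorname{sign}(x))$ for all $\omega$ and $x$. So the example also contradicts [1, Lemma 3.1], which claims bounded level sets under that condition.

The appropriate condition on the matrix is
$$A(\omega)d=|d|\ \text{ almost surely}\quad\Longrightarrow\quad d=0. \tag{3.1}$$
It plays the role of the stochastic $R_0$ property of [4]. For constant $A$ it is, up to a sign convention, Hladík's criterion for bounded solution sets of absolute value equations [11, Proposition 21].

**Theorem 3.1.** *Fix $A$, $\rho$ and the sample points. Condition (3.1) holds if and only if, for every $b$ satisfying Assumption 2.1, the set $\vartheta_k$ is bounded for all large $k$. In that case all level sets of $F$ are bounded.*

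**Proof.** Suppose that (3.1) holds. The function $h(x)=\int_\Omega\|Ax-|x|\|^2\rho\,d\omega$ is continuous, so it has a minimum $c>0$ on the unit sphere. By positive homogeneity,
$$c\|x\|^2\le h(x)\le2F(x)+2F(0).$$
Hence all level sets of $F$ are bounded, and Theorem 2.1(iii) applies.

Suppose that some $d\ne0$ violates (3.1). Replacing $b$ by $0$ preserves Assumption 2.1, because $2\|Ax-|x|\|^2\rho=g_{2x}-2g_x+g_0$ is continuous. For $b=0$ we have $F(td)=0$ for all $t\ge0$, and so $F_k(td)=0$ by (2.1). Every $\vartheta_k$ then contains this ray. $\square$

Boundedness of $\vartheta$ is strictly weaker than boundedness of all level sets. For $n=1$, $A\equiv1$ and $b\equiv-1$, we have $\vartheta=\{-1/2\}$, while $\Xi(1)\supseteq[0,\infty)$.

We close this section with two special cases.

**Case I.** Suppose that $A$ is continuous, $\rho(\bar\omega)>0$, and $A(\bar\omega)d\ne|d|$ for all $d\neq0$. This is a natural repair of the hypothesis of [1, Lemma 3.1]. For each $d\ne0$, the inequality persists on a neighbourhood of $\bar\omega$, which has positive probability. Thus (3.1) holds, and so do all three assertions of [1, Theorem 3.1].

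**Case II.** Suppose that some $x$ solves (1.1) almost surely, so that $F^*=0$. By (2.1), $F$ and $F_k$ have the same zeros once $\varepsilon_k<1$. Hence $\vartheta_k=\vartheta$ for all large $k$. In this case the hypothesis of Theorem 2.1(iii) is necessary as well as sufficient.

## 4. Conclusions

The convergence theorem for the ERM formulation of SAVE follows from the finite dimension of the space spanned by the squared residuals. Minimizers always exist, they satisfy the relative bound (2.2), and their accumulation points minimize the expected residual. The discrete solution sets need not be bounded. They are eventually uniformly bounded whenever $\vartheta$ is bounded, and (3.1) is exactly the condition for this to happen for every right-hand side.
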